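\documentclass[3p]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\newcommand{\He}{\mathrm{He}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\spow}[1]{\lceil#1\rfloor}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for a Lur'e-type observer with a
reconstructed Lipschitz output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Annabi's observer for Lur'e-type systems reconstructs a nonlinear output with
second-order sliding-mode observers and feeds it to a Luenberger observer.
Without noise, it converges exponentially if a matrix inequality holds, the
sliding-mode gains are suitably chosen, and the nonlinear output is Lipschitz
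in time. The difficult step, exact reconstruction in finite time, is quoted in
the original proof from the theory of homogeneous observers. We prove it
directly: if $s$ and $w$ are the two errors of a sliding-mode channel, then
$\max\{|\dot s|,|w|\}$ decreases at least at a fixed rate until it vanishes.
The verification consists of two one-line inequalities. This gives a
self-contained proof of the convergence theorem, with the same decay constants
and with explicit gains and reconstruction time. The Lipschitz property holds
for bounded states and inputs, and the original proof uses it too. We show
that it cannot be omitted: for bounded states and inputs that are only square
integrable, the error tends to zero but need not do so exponentially.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A Lur'e-type system couples linear dynamics with a static nonlinearity. Under
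an incremental sector condition, its state can be estimated by a Luenberger
observer whose gain solves a linear matrix inequality
(LMI)~\cite{Arcak2001,Fan2003}. Strong coupling can make this gain very large.
To reduce it, Annabi~\cite{Annabi2026} adds a correction driven by a nonlinear
output, which is recovered from the measurements by one super-twisting
differentiator~\cite{Levant1998} per channel. The main theorem of that
paper~\cite[Theorem~6]{Annabi2026} asserts exponential convergence of the
combined observer in the noise-free case.

Its proof has two parts. One is the usual S-procedure computation, which takes
a few lines. The other shows that, for suitable gains, the differentiators are
exact after a finite time. This part is obtained in~\cite{Annabi2026} from a
general result of Bernard, Praly and Andrieu~\cite{Bernard2017}. It can also
be proved by majorant curves~\cite{Levant1998}, by quadratic Lyapunov
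functions in square-root coordinates~\cite{Moreno2008,Moreno2012}, or by a
piecewise Lyapunov function~\cite{Seeber2017}.

Our idea is to follow the larger of two quantities: the reconstruction error
$|w|$ and the speed $|\dot s|$ of the output error. When $|w|$ is larger, the
sign term of the differentiator reduces it. When $|\dot s|$ is larger, the
square-root term reduces it. For suitable gains both rates are bounded away
from zero, so the maximum vanishes in finite time. No stability theorem is
quoted anywhere in the proof.

Like the proof in~\cite{Annabi2026}, ours needs the nonlinear output to have a
bounded time derivative. That paper deduces the bound from a standing
assumption which, as printed, asks only for a bounded state and an $L^2$
input. We state the bound as a hypothesis, and show that the theorem is false
if arbitrary $L^2$ inputs are admitted.

Section~\ref{sec:problem} fixes the setting, and Section~\ref{sec:observer}
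contains the whole proof. Section~\ref{sec:comparison} compares it with
earlier arguments. Section~\ref{sec:L2} treats $L^2$ inputs, and
Section~\ref{sec:conclusion} summarizes the results.

\section{Problem statement}
\label{sec:problem}

\paragraph{Notation}
Vector norms are Euclidean and matrix norms are the induced ones. We write
$\|x\|_P^2=x^\top Px$, $\He\{X\}=X+X^\top$ and
$\spow{s}^{1/2}=|s|^{1/2}\sign(s)$. In differential inclusions
$\sign(0)=[-1,1]$. Solutions are locally absolutely continuous and satisfy
their equations almost everywhere.

\medskip
The noise-free plant is
\begin{equation}
  \label{eq:system}
  \dot x=Ax+Wf(x)+Bu,\qquad y=Cx,\qquad t\ge0,
\end{equation}
with $x\in\R^n$, $y\in\R^{n_y}$ and a locally integrable input $u$. The map
$f:\R^n\to\R^n$ has Lipschitz constant $\ell$; it need not be differentiable.
For diagonal matrices $\Gamma\succeq0$ and $\Lambda\succ0$, it obeys the
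sector condition
\begin{equation}
  \label{eq:sector}
  \delta^\top\Lambda\bigl(\Gamma(x'-x)-\delta\bigr)\ge0,
  \qquad \delta=f(x')-f(x),\qquad x,x'\in\R^n .
\end{equation}
The nonlinear output is $y_2:=CAx+CWf(x)$, so that $\dot y=y_2+CBu$.

\begin{assumption}
  \label{ass:lip}
  Each component of $t\mapsto y_2(t)$ is Lipschitz with constant $m\ge0$.
\end{assumption}

This is the bound on $\Phi_2=\dot y_{2,j}$ used in the proof
of~\cite[Proposition~3]{Annabi2026}. If $x$ stays in a compact set
$\mathcal K$ and $\|u(t)\|\le\bar u$, it holds with
\begin{equation}
  \label{eq:m}
  m=\bigl(\|CA\|+\ell\|CW\|\bigr)
    \Bigl(\max_{x\in\mathcal K}\|Ax+Wf(x)\|+\|B\|\bar u\Bigr),
\end{equation}
since the first factor is a Lipschitz constant of $x\mapsto CAx+CWf(x)$ and
the second bounds $\|\dot x\|$.

\medskip
\noindent\textbf{Convergence problem.}
Show that the error $e=\hat x-x$ of the observer below decays exponentially,
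whatever the initial state of the observer.

\section{Combined observer and convergence theorem}
\label{sec:observer}

With $\hat\zeta=\hat x+E(y-C\hat x)$ and $j=1,\dots,n_y$, the observer
of~\cite{Annabi2026} is
\begin{subequations}
  \label{eq:observer}
  \begin{align}
    \dot{\hat z}_{1,j}&=\hat z_{2,j}+[CBu]_j
       +L_jk_1\spow{y_j-\hat z_{1,j}}^{1/2},\label{eq:z1}\\
    \dot{\hat z}_{2,j}&\in L_j^2k_2\sign(y_j-\hat z_{1,j}),\label{eq:z2}\\
    \dot{\hat x}&=A\hat x+Wf(\hat\zeta)+Bu+K(y-C\hat x)
       -K'\bigl(CA\hat x+CWf(\hat\zeta)-\hat z_2\bigr).\label{eq:xhat}
  \end{align}
\end{subequations}
Solutions are taken in the sense of Filippov~\cite{Filippov1988}. The
right-hand side grows at most linearly in the observer state, so they are
defined on $[0,\infty)$. We put $A_{K'}=(I-K'C)A$ and $W_{K'}=(I-K'C)W$.

The claim in~\cite{Annabi2026} is that there exist $k_1,k_2>0$ and thresholds
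$L_j^*\ge1$ such that the observer converges for all $L_j\ge L_j^*$. We take
any $k_1,k_2>0$ with $k_1^2>4k_2$, and set
\begin{equation}
  \label{eq:gains}
  \mu=\min\bigl\{k_2,\ k_1^2/4-k_2\bigr\}>0,\qquad
  L_j^*=1+\sqrt{m/\mu}.
\end{equation}
For example, $(k_1,k_2)=(3,1)$ gives $\mu=1$.

\begin{proposition}[Finite-time reconstruction]
  \label{prop:sliding}
  Let Assumption~\ref{ass:lip} hold, let $k_1^2>4k_2$, and let
  $L_j\ge L_j^*$ for all $j$. Then every solution of
  \eqref{eq:z1}--\eqref{eq:z2} satisfies $\hat z_2(t)=y_2(t)$ for all
  \begin{equation}
    \label{eq:T0}
    t\ge T_0:=\max_j
    \frac{|\hat z_{2,j}(0)-y_{2,j}(0)|
          +L_jk_1|\hat z_{1,j}(0)-y_j(0)|^{1/2}}{\mu L_j^2-m}.
  \end{equation}
\end{proposition}

\begin{proof}
  Fix $j$, and write $a=L_jk_1$, $b=L_j^2k_2$ and $\eta=\mu L_j^2-m>0$. The
  errors $s=\hat z_{1,j}-y_j$ and $w=\hat z_{2,j}-y_{2,j}$ satisfy
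  \[
    \dot s=v:=w-a\spow{s}^{1/2},\qquad
    \dot w\in-b\sign(s)+[-m,m].
  \]
  In particular $w$ is Lipschitz, $v$ is continuous and $s$ is $C^1$. Define
  \[
    N=\max\{|v|,|w|\}.
  \]
  On the open set of times where $s\ne0$, we have $N>0$, the functions $v$
  and $N$ are locally Lipschitz, and
  \[
    \dot v=\dot w-\frac{a\,v}{2|s|^{1/2}}
          =\dot w-\frac{a^2\,v}{2|w-v|}\qquad\text{almost everywhere.}
  \]
  At almost every such time, $\dot N$ equals the derivative of any term that
  attains the maximum, because $N$ minus that term has a minimum there. There
  are two cases.
  \begin{enumerate}[(i)]
    \item If $|w|>|v|$, then $w$ has the sign of $w-v$, which is the sign of
          $s$. Hence
          \[ \dot N=\sign(s)\,\dot w\le-b+m\le-\eta. \]
    \item If $|v|\ge|w|$, then $|w-v|\le2|v|$. Hence
          \[ \dot N=\sign(v)\,\dot v\le b+m-a^2/4\le-\eta. \]
  \end{enumerate}
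  Now suppose $N(t)>0$. Let $t_0$ be the last zero of $N$ in $[0,t]$, or $0$
  if there is none. At a zero of $s$ in $(t_0,t]$ we have $|\dot s|=N>0$, so
  each compact subinterval of $(t_0,t]$ contains only finitely many such
  zeros. Integrating between them and using the continuity of $N$, we get
  \begin{equation}
    \label{eq:decrease}
    0<N(t)\le N(t_0)-\eta\,(t-t_0).
  \end{equation}
  Thus $N(t_0)>0$, so $t_0=0$ and $t<N(0)/\eta\le T_0$. Therefore $N$, and
  with it $w$, vanishes on $[T_0,\infty)$.
\end{proof}

\begin{theorem}[Combined observer]
  \label{thm:main}
  Consider \eqref{eq:system} under \eqref{eq:sector} and
  Assumption~\ref{ass:lip}. Suppose that $P\succ0$, $q>0$ and $K,K',E$ satisfy
  \begin{equation}
    \label{eq:LMI}
    \mathcal M:=\begin{pmatrix}
      \He\{P(A_{K'}-KC)\}+qI & PW_{K'}+(I-EC)^\top\Gamma\Lambda\\
      W_{K'}^\top P+\Lambda\Gamma(I-EC) & -2\Lambda
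    \end{pmatrix}\preceq0 .
  \end{equation}
  Let $k_1^2>4k_2$ and $L_j\ge L_j^*$ for all $j$. Then every solution of
  \eqref{eq:observer} satisfies
  \[
    \|e(t)\|\le\kappa_P\exp\bigl(-\rho(t-T_0)\bigr)\|e(T_0)\|,
    \qquad t\ge T_0,
  \]
  where $\kappa_P=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$ and
  $\rho=q/(2\lambda_{\max}(P))$. Here $T_0$ is the time \eqref{eq:T0}, or any
  other time from which $\hat z_2=y_2$.
\end{theorem}

\begin{proof}
  Let $\delta=f(\hat\zeta)-f(x)$. Subtracting \eqref{eq:system} from
  \eqref{eq:xhat} gives
  \begin{equation}
    \label{eq:error}
    \dot e=(A_{K'}-KC)e+W_{K'}\delta+K'(\hat z_2-y_2).
  \end{equation}
  By Proposition~\ref{prop:sliding}, the last term is zero for $t\ge T_0$.
  With $\xi=(e^\top,\delta^\top)^\top$, we then have
  \[
    0\ge\xi^\top\mathcal M\xi
     =\frac{d}{dt}\|e\|_P^2+q\|e\|^2
      +2\delta^\top\Lambda\bigl(\Gamma(I-EC)e-\delta\bigr).
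  \]
  Since $\hat\zeta-x=(I-EC)e$, the final term is nonnegative by
  \eqref{eq:sector}. So
  $\frac{d}{dt}\|e\|_P^2\le-q\|e\|^2\le-2\rho\|e\|_P^2$. Integrate from $T_0$
  and use
  $\lambda_{\min}(P)\|e\|^2\le\|e\|_P^2\le\lambda_{\max}(P)\|e\|^2$.
\end{proof}

The proof is now complete; it uses nothing from the remaining sections.

\section{Comparison with the standard proofs}
\label{sec:comparison}

The step from Proposition~\ref{prop:sliding} to Theorem~\ref{thm:main} is the
S-procedure of~\cite{Arcak2001,Fan2003}, applied as in~\cite{Annabi2026}.
Finite-time exactness of the differentiator is due to
Levant~\cite{Levant1998}. The simplification lies in the proof of that fact.

The result quoted in~\cite{Annabi2026} rests on a homogeneous Lyapunov
function for triangular systems of arbitrary order~\cite{Bernard2017}.
Geometric proofs such as~\cite{Levant1998} bound a trajectory by majorant
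curves, show that successive crossings of $s=0$ contract, and sum the times
between crossings; see also~\cite{Behera2018}. Smooth Lyapunov functions can
also be found and certified by computer~\cite{Zapf2026}.

Two earlier arguments are closest to ours. In our notation, Moreno and
Osorio~\cite{Moreno2008} use $V=2b|s|+\frac12(w^2+v^2)$. With
$d=\dot w+b\sign(s)$, its derivative for $s\ne0$ is
\[
  \dot V=-b|w-v|-\frac{a^2v^2}{2|w-v|}+d\,(w+v).
\]
One must absorb the indefinite last term, compare what is left with $V^{1/2}$,
and integrate $\dot V\le-cV^{1/2}$. We borrow from this line of work the pair
$(w,v)$, and the observation that a nonzero solution crosses $s=0$ at isolated
times~\cite{Moreno2012}. Seeber and Horn~\cite{Seeber2017} use a function with
three branches (see also~\cite[Lemma~6.4]{Seeber2025}). One is $3|w|$, and the
other two are $2\sqrt{w^2\pm3\alpha^2a^2s}\mp w$, with a parameter
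$\alpha\in(0,1)$. Our case~(i) is the mechanism of their first branch.

Pairing $|w|$ with $|\dot s|$ replaces the other branches by case~(ii).
Continuity and positivity of $N$ are evident, there is no cross term to
absorb, and both derivative bounds are constants. We are not aware of an
earlier use of this function. The price is a smaller range of gains. The two
cases need $b>m$ and $a^2>4(b+m)$, whereas \cite{Seeber2017} needs only $b>m$
and $a^2>b+m$. This does not affect the theorem of~\cite{Annabi2026}, in which
$k_1$, $k_2$ and $L_j^*$ are only asserted to exist.

\begin{remark}[The customary pair of gains]
  \label{rem:hexagon}
  A third term in the maximum extends Theorem~\ref{thm:main} to
  $k_1^2>2k_2$, and so to $(k_1,k_2)=(1.5,1.1)$, for large enough $L_j$.
  Choose $\theta\in(2k_2/k_1^2,1)$, put $r=w-v$, and use
  $N=\max\{|v|,|w|,\theta|r|\}$. For $s\neq0$ we have $\dot r=a^2v/(2|r|)$.
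  If $N=|w|>|v|$, case~(i) applies. If $N=|v|$, then $|v|\ge\theta|r|$, so
  $\dot N\le b+m-\theta a^2/2$. If $N=\theta|r|$, then
  $\sign(r)v\le|w|-|r|\le-(1-\theta)|r|$, so
  $\dot N\le-\theta(1-\theta)a^2/2$. The rest of the proof is unchanged once
  $\mu$ in \eqref{eq:gains} and \eqref{eq:T0} is replaced by
  \[
    \min\bigl\{k_2,\ \theta k_1^2/2-k_2,\ \theta(1-\theta)k_1^2/2\bigr\}.
  \]
\end{remark}

\section{Stability under square-integrable inputs}
\label{sec:L2}

Assumption~1 of~\cite{Annabi2026} asks that $u\in L^2$ and that the state stay
in a compact set for all $u$ in a class $\mathcal U$, which is not specified.
These conditions alone do not bound $\dot y_2$. The next result shows that
some further condition is needed for exponential convergence, and what remains
true without one.

\begin{proposition}[Inputs in $L^2$]
  \label{prop:L2}
  In Theorem~\ref{thm:main}, replace Assumption~\ref{ass:lip} by the
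  conditions that $u\in L^2([0,\infty))$ and that $x$ stays in a compact set
  $\mathcal K$.
  \begin{enumerate}[(i)]
    \item If $m$ is defined by \eqref{eq:m} with $\bar u=1$, then
          $e(t)\to0$.
    \item There are a plant, an input and a solution of \eqref{eq:LMI} for
          which $e$ does not decay exponentially, whatever the gains
          $k_1,k_2,L_j>0$ and the initial state of the observer.
  \end{enumerate}
\end{proposition}

\begin{proof}
  (i) The signal $y_2$ is locally absolutely continuous. As
  $\|u\|\le1+\|u\|^2$, we have $|\dot y_{2,j}|\le m+g$, where $g\in L^1$ is a
  constant multiple of $\|u\|^2$. Repeat the proof of
  Proposition~\ref{prop:sliding} with absolute continuity in place of the
  Lipschitz property. Both cases give $\dot N\le-\eta+g$, so
  \eqref{eq:decrease} holds with $\int_{t_0}^tg$ added on the right. Hence $N$
  has arbitrarily large zeros, and $N\le\int_\tau^\infty g$ after any zero
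  $\tau$. Thus $\hat z_2-y_2\to0$. Keeping the last term of \eqref{eq:error}
  in the proof of Theorem~\ref{thm:main} gives
  \[
    \frac{d}{dt}\|e\|_P^2\le-q\|e\|^2+2e^\top PK'(\hat z_2-y_2)
    \le-\rho\|e\|_P^2+\frac2q\|PK'(\hat z_2-y_2)\|^2,
  \]
  and so $e\to0$.

  (ii) Take $n=1$, $A=-1$, $B=C=1$, $W=\Gamma=0$ and $f=0$. Then
  \eqref{eq:LMI} holds with $P=\Lambda=K=K'=1$, $E=0$ and $q=2$. Here
  $y_2=-x$, and \eqref{eq:error} reads
  \[
    \dot e+e=w=\hat z_2+x .
  \]
  For integers $k\ge2$ put $\tau_k=k^{-4}$. Let $x$ rise from $0$ with slope
  $k$ on $[k,k+\tau_k]$, return to $0$ with slope $-k$ on
  $[k+\tau_k,k+2\tau_k]$, and vanish elsewhere. Then $x$ is bounded and square
  integrable, and $\int\dot x^2=2\sum_kk^{-2}<\infty$. So $x$ solves
  \eqref{eq:system} with $u=\dot x+x\in L^2$.

  By \eqref{eq:z2}, $\hat z_2$ is Lipschitz with constant $b=L_1^2k_2$. Since
  $x=0$ on $[k-\tau_k,k]$,
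  \[
    \Bigl(\frac k2-b\Bigr)\tau_k^2
    \le\int_k^{k+\tau_k}w-\int_{k-\tau_k}^kw
    \le(4+2\tau_k)\max_{|t-k|\le1}|e(t)|,
  \]
  where the second inequality uses $w=\dot e+e$. The left side is asymptotic
  to $k^{-7}/2$, which rules out exponential decay of $e$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For the noise-free combined observer of~\cite{Annabi2026}, under the sector
condition \eqref{eq:sector} and the inequality \eqref{eq:LMI}, we have
obtained:
\begin{enumerate}[(i)]
  \item a two-case proof of exact reconstruction, and hence of exponential
        convergence, when $y_2$ is Lipschitz in time, $k_1^2>4k_2$ and
        $L_j\ge L_j^*$ (Proposition~\ref{prop:sliding},
        Theorem~\ref{thm:main});
  \item explicit values of $L_j^*$ and $T_0$, with an extension to
        $k_1^2>2k_2$ (Remark~\ref{rem:hexagon});
  \item asymptotic convergence for bounded states and $L^2$ inputs, and an
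        example in which it is not exponential (Proposition~\ref{prop:L2}).
\end{enumerate}

\end{document}
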